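# MINIMAX COVARIANCE FUNCTION ESTIMATION UNDER THE COMMON DESIGN: GENERAL KERNELS AND THE PRICE OF DISCARDING THE DIAGONAL

Claude

*Autonomous unpublished manuscript*

**Abstract:** When $n$ curves with Sobolev paths of order $\alpha$ are observed with noise on a shared grid of $m$ points, smoothing the off-diagonal sample covariances yields the rate $m^{-2\alpha}+n^{-1}$. Cai, Li and Yuan asked for verifiable conditions that extend this result to other reproducing kernels. We give such conditions and, for Gaussian curves, establish their limits.

Every bounded kernel with eigenvalues of order $k^{-2\alpha}$ admits a grid on which the same rate is attained and is optimal. On a prescribed grid that satisfies a univariate sampling inequality, discarding the diagonal adds a term of order at most $m^{-2/\theta}$, where $\theta\le1$ is a sup-norm embedding exponent. This term is sharp in the worst case. Examples on finite domains show that every linear off-diagonal smoother can miss the minimax risk by a factor of order $m$. When the error variances are known and the leading eigenvalue is bounded below, a convex program characterizes the parametric regime. When the variances are unknown and unequal, no polynomial-time criterion does so, assuming the exponential time hypothesis. Finally, a cubic spline example shows that the common design theorem of Cai, Li and Yuan fails if the smoothing parameter is too small.

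**Keywords and phrases:** Common design, covariance function, functional data analysis, heteroscedasticity, minimax rate, reproducing kernel Hilbert space, sampling inequality.

## 1. Introduction

Principal component analysis, regression and classification for functional data all begin with an estimate of the covariance function. The curves are often recorded at the same locations, so that the data are

$$Y_{ij}=X_i(t_j)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1.1}$$

Measurement error inflates the diagonal of the sample covariance matrix. The usual remedy is to discard the diagonal and smooth the remaining entries.

Cai et al. [2026] studied this procedure with a tensor product spline penalty. For paths in $W_2^\alpha[0,1]$ and grids with gaps $O(1/m)$, they obtained the minimax rate $m^{-2\alpha}+n^{-1}$, which is also the rate for the mean function [Cai and Yuan, 2011]. Their estimator is defined for any reproducing kernel. They left open the problem of finding verifiable conditions under which its common design analysis extends to broad kernel classes.

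Several lines of work bear on this problem. For shared grids, Berger and Holzmann [2024] and Bourarach et al. [2026] obtained optimal rates over Hölder classes, and Amini and Wainwright [2012] studied principal subspaces in a reproducing kernel Hilbert space (RKHS) under white noise. Wong and Zhang [2019] introduced trace-norm penalties. The recent theories of Gupta and Sriperumbudur [2026] for general kernels and Yan and Yao [2026] for general bivariate classes concern locations drawn independently for each curve.

Recovery of a corrupted diagonal is also a classical topic in factor analysis [Anderson and Rubin, 1956]. Incoherence conditions make recovery possible for low-rank matrices [Saunderson et al., 2012, Zhang et al., 2022]. The leverage condition below is a version of this idea that needs no rank restriction.

We obtain four groups of results.

1. **Sufficient conditions.** A univariate sampling inequality and the leverages of the Gram matrix control the risk for every bounded kernel. If the grid can be chosen, eigenvalue decay alone suffices.

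2. **A third term in the rate.** On a prescribed grid satisfying the sampling inequality at level $m^{-2\alpha}$, the worst-case rate for linear off-diagonal smoothers is
$$m^{-2\alpha}+m^{-2/\theta}+n^{-1}.$$
In our example, no estimator avoids the middle term when the error variances are unknown and unequal. When they are equal, an estimator that keeps the diagonal does avoid it.

3. **Limits to a general theory.** On finite domains, recovery of the diagonal can encode sparse recovery and quartic optimization. As a result, linear smoothers can lose a factor of order $m$. Under the exponential time hypothesis, the parametric regime for unknown unequal variances has no efficiently checkable characterization. For known variances, we give one.

4. **A correction.** Theorem 1 of Cai et al. [2026] allows an arbitrarily small smoothing parameter. We give a counterexample with $\alpha=2$ and identify the order of the missing lower bound on that parameter.

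Section 2 introduces the estimator and the conditions. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material at the end.

## 2. Methodology

### 2.1 Covariance Functions in a General RKHS

Let $(\mathcal T,\nu)$ be a probability space. Let $K$ be a measurable kernel on $\mathcal T$ with $K(t,t)\le1$ and separable RKHS $\mathcal H$. Denote the eigenvalues of $K$ on $L_2(\nu)$ by $\gamma_1\ge\gamma_2\ge\cdots$. The grid $T=(t_1,\dots,t_m)$ may contain ties, as in Cai et al. [2026].

We write $\|\cdot\|_2$ for the norm of $L_2(\nu)$ or $L_2(\nu\otimes\nu)$. A function $F\in\mathcal H\otimes\mathcal H$ is identified with an operator on $\mathcal H$. Its tensor product norm $\|F\|_\otimes$ is then the Hilbert–Schmidt norm, and $\|F\|_*$ denotes its trace norm.

In (1.1), the $X_i$ are independent copies of a centered Gaussian element $X$ of $\mathcal H$ with $\mathbb E\|X\|_{\mathcal H}^2\le1$. The covariance function $C_0$ therefore ranges over all positive semidefinite $F$ with $\|F\|_*\le1$. The errors are independent $N(0,\sigma_j^2)$ variables with $\sigma_j^2\le2$, and are independent of the curves.

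### 2.2 Regularization Estimator

Put
$$\hat\Sigma_{jk}=\frac1n\sum_iY_{ij}Y_{ik},\qquad \|f\|_m^2=\frac1m\sum_jf(t_j)^2,\qquad \|F\|_{\rm off}^2=\frac1{m^2}\sum_{j\ne k}F(t_j,t_k)^2 .$$
Up to a factor $m/(m-1)$ in $\lambda$, the estimator of Cai et al. [2026] is

$$\hat C_\lambda=\arg\min_{C\in\mathcal H\otimes\mathcal H}\Big[\frac1{m^2}\sum_{j\ne k}\{\hat\Sigma_{jk}-C(t_j,t_k)\}^2+\lambda\|C\|_\otimes^2\Big]. \tag{2.1}$$

We call any affine function of $(\hat\Sigma_{jk})_{j\ne k}$ a *linear smoother*. The estimator (2.1) with deterministic $\lambda$ is an example.

Our conditions involve only univariate functions. In both, $\kappa\ge1$ and $\rho\ge0$.

**Assumption 1** (Sampling Inequality)**.** For all $f\in\mathcal H$,
$$\|f\|_2^2\le\kappa\big(\|f\|_m^2+\rho\|f\|_{\mathcal H}^2\big).$$

**Assumption 2** (Leave-One-Out Version)**.** The same inequality holds after any single term is removed from the sum defining $\|f\|_m^2$.

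Let $\mathbf K=[K(t_j,t_k)]$ and $k(s)=[K(s,t_j)]_j$. For $\rho>0$, Assumption 1 says that the integral operator with kernel
$$K(s,t)-k(s)^\top(\mathbf K+m\rho I)^{-1}k(t)$$
has norm at most $\kappa\rho$. It can therefore be checked by an eigenvalue computation, and so can Assumption 2.

We call $\tau>0$ a *leverage level* if

$$\max_j\big[\mathbf K(\mathbf K+m\tau I)^{-1}\big]_{jj}\le\tfrac13. \tag{2.2}$$

## 3. Rates of Convergence

We compare four minimax values of $\mathbb E\|\tilde C-C_0\|_2^2$ over the class in Section 2.1.

| Risk | Error variances | Estimators |
|---|---|---|
| $R_n^0$ | all equal to 1 | all |
| $R_n^{=}$ | equal and unknown | all |
| $R_n$ | unknown, possibly unequal | all |
| $R_n^{\rm lin}$ | all equal to 1 | linear smoothers |

Clearly $R_n^0\le R_n^=\le R_n$ and $R_n^0\le R_n^{\rm lin}$. Constants implied by $\lesssim$ and $\asymp$ never depend on $n$, $m$ or $\lambda$.

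### 3.1 Upper Bounds

**Theorem 1** (Upper Bound for a General Kernel)**.** *Under Assumption 1, let $\omega=\rho+\tau^2$, where $\tau$ is any leverage level. Under Assumption 2, one may instead take $\omega=\rho$. Then for every $\lambda>0$,*

$$\mathbb E\|\hat C_\lambda-C_0\|_2^2\le7\kappa^2\max\Big(1,\frac\omega\lambda\Big)\Big(\lambda+\frac{18}n\Big). \tag{3.1}$$

*In particular, the risk is $O\{\kappa^2(\omega+n^{-1})\}$ whenever $\min(\omega,n^{-1})\lesssim\lambda\lesssim\omega+n^{-1}$.*

The leverage level enters through its square. The missing diagonal is therefore harmless even when $\tau$ is as large as $\sqrt\rho$.

**Remark 1.** The proof uses only that $\|C_0\|_\otimes\le1$ and that each off-diagonal entry has mean squared error $O(1/n)$. With the centered sample covariance and a different constant in place of 18, it also covers an unknown mean and non-Gaussian data with bounded fourth moments.

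The leverage level can be bounded through an embedding condition of the type used in kernel regression [Fischer and Steinwart, 2020]:

$$\|f\|_\infty\le c_\theta\|f\|_2^{1-\theta}\|f\|_{\mathcal H}^{\theta},\qquad f\in\mathcal H. \tag{3.2}$$

Here $0<\theta\le1$. Every kernel under consideration satisfies (3.2) with $\theta=c_\theta=1$.

**Corollary 1.** *(a) Suppose that (3.2) and Assumption 1 hold with fixed $\theta,c_\theta,\kappa$ and with $\rho\le1$. Then, for $\lambda=1/n$,*
$$\mathbb E\|\hat C_\lambda-C_0\|_2^2\lesssim\rho+m^{-2/\theta}+n^{-1}.$$

*(b) Let $\mathcal H$ be $W_2^\alpha([0,1]^d)$ with an equivalent norm, where $\alpha>d/2$, and let $\nu$ be Lebesgue measure. If every point of the cube is within $O(m^{-1/d})$ of the grid, then Theorem 1 applies with $\kappa\lesssim1$ and $\omega\asymp m^{-2\alpha/d}$.*

Part (b) includes the Matérn kernels. When the grid can be designed, no embedding condition is needed.

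**Theorem 2** (Designed Grids)**.** *Let $\rho>0$, $m\ge2$ and*
$$m\ge1+16\sum_k\frac{\gamma_k}{\gamma_k+\rho}.$$
*Then some grid of size $m$ satisfies Assumption 2 with $\kappa=24$. Its points can be taken distinct if $\nu$ gives zero mass to single points.*

*Consequently, if $\gamma_k\asymp k^{-2\alpha}$ with $\alpha>1/2$, then*
$$\inf_TR_n^0\asymp\inf_TR_n\asymp m^{-2\alpha}+n^{-1},$$
*and $\hat C_{1/n}$ attains this rate on a suitable grid.*

The construction uses the lower barrier method of Batson et al. [2012]. Closely related univariate sampling results are due to Dolbeault et al. [2023] and Bartel et al. [2023].

### 3.2 Minimax Lower Bounds

The following quantities measure what the grid, and its off-diagonal pairs, cannot detect:
$$e=\sup\{\|f\|_2:\ \|f\|_{\mathcal H}\le1,\ f(t_j)=0\text{ for all }j\},$$
$$\delta=\sup\{\|F\|_2^2:\ F\text{ symmetric},\ \|F\|_*\le1,\ \|F\|_{\rm off}=0\}.$$

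**Proposition 1.** *For every kernel, grid and $n$, we have $e^2\ge\gamma_{m+1}$ and*
$$R_n^0\ge c\gamma_1\Big(e^2+\frac{\gamma_1}n\Big),\qquad \min(R_n,R_n^{\rm lin})\ge\frac\delta4\ge\frac{\gamma_1e^2}8,$$
*where $c>0$ is absolute.*

When $\rho=m^{-2\alpha}$, the extra term in Corollary 1(a) matters only if $\theta>1/\alpha$. It is sharp throughout that range.

**Theorem 3** (Price of Discarding the Diagonal)**.** *Let $\alpha>1$ and $1/\alpha<\theta\le1$, and let $\nu$ be Lebesgue measure on $[0,1]$. There is a kernel, continuous if $\theta<1$, that satisfies (3.2) and $\gamma_k\asymp k^{-2\alpha}$ and has the following property. For every large $m$, some grid with gaps at most $4/m$ satisfies Assumption 1 with $\kappa\lesssim1$ and $\rho=m^{-2\alpha}$, and for all $n$,*

$$R_n^0\asymp R_n^=\asymp m^{-2\alpha}+n^{-1},\qquad R_n\asymp R_n^{\rm lin}\asymp m^{-2/\theta}+n^{-1}. \tag{3.3}$$

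This example has the same eigenvalue decay and the same sampling inequality as the Sobolev space. Yet in the equal-variance model of Cai et al. [2026], no deterministic $\lambda$ makes (2.1) rate optimal when $n\gg m^{2/\theta}$. Discarding the diagonal moves the phase transition from $m\asymp n^{1/(2\alpha)}$ to $m\asymp n^{\theta/2}$.

### 3.3 Suboptimality of Linear Smoothers

In Theorem 3, the estimator (2.1) remains optimal for unknown unequal variances. This too can fail.

**Theorem 4.** *For infinitely many $m$, there are a kernel on a finite domain, a grid of size $m$ and a number $\beta\ge m^{-O(1)}$ with the following properties. Assumption 1 holds with $\kappa=2$ and $\rho=0$, and for all $n$,*
$$R_n\asymp\frac\beta m+\frac1n,\qquad R_n^{\rm lin}\ge\frac\beta{32}.$$
*The implied constants are absolute.*

For $n\ge m/\beta$, every linear smoother thus loses a factor of order $m$. The optimal estimator in the proof fills in the diagonal by least squares under a trace-norm constraint.

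**Remark 2.** The factor $m$ is the largest possible for the limiting error of (2.1). Let $n\to\infty$ and then $\lambda\to0$. The error tends to a symmetric $F$ with $\|F\|_\otimes\le1$ and $\|F\|_{\rm off}=0$.

Let $P$ project onto the span of the $K(\cdot,t_j)$. Then $PFP$ agrees with $F$ on the grid and has rank at most $m$, so $\|PFP\|_2^2\le m\delta$. Also $\|F-PFP\|_2^2\le4\gamma_1e^2\le8\delta$. Hence $\|F\|_2^2\lesssim m\delta\le4mR_n$ for every $n$.

### 3.4 Necessary and Sufficient Conditions

We next ask when the parametric rate is attainable by any estimator. Let $J:\mathcal H\to L_2(\nu)$ be the inclusion, and put $S_0f=(f(t_j))_{j\le m}$. Define

$$r_n=\min_{W:\mathbb R^m\to L_2(\nu)}\Big\{\|J-WS_0\|_{\rm op}^2+\frac1n\|W\|_{\rm HS}^2\Big\}, \tag{3.4}$$

where $W$ is linear. This is the linear minimax risk of univariate regression on the grid with noise variance $1/n$. On a finite domain it is a semidefinite program.

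**Theorem 5** (Known Variances)**.** *For every kernel and grid, and all $n,n_0\ge1$,*
$$\gamma_1r_n\lesssim R_n^0\lesssim r_{n_0}+\frac{(1+n_0r_{n_0})^2}n,$$
*with absolute constants. Hence, over any family of problems with $\gamma_1\gtrsim1$, the following are equivalent:*

1. *$r_{n_0}\lesssim1/n_0$;*
2. *$R_{n_0}^0\lesssim1/n_0$;*
3. *$R_n^0\lesssim1/n_0+1/n$ for all $n$.*

For known variances, then, a rate of the form "discretization error plus $1/n$" holds for the covariance exactly when it holds for univariate regression.

The situation changes when the diagonal is corrupted. The exponential time hypothesis (ETH) asserts that 3-SAT with $k$ variables cannot be solved in time $2^{o(k)}$.

**Theorem 6** (Unknown Variances)**.** *Assume ETH. There is an absolute constant $c_1$ such that, for every $c_2>c_1$, no polynomial-time algorithm distinguishes*
$$nR_n\le c_1\qquad\text{from}\qquad nR_n\ge c_2.$$
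*The input consists of rational $K$ and $\nu$ on a finite domain, a grid, and $n$ in unary. The conclusion holds even for inputs that have $\gamma_1\ge1/2$ and satisfy Assumption 1 with $\kappa=2$ and $\rho=0$.*

### 3.5 Choosing λ

Theorem 1 of Cai et al. [2026] asserts the rate $m^{-2\alpha}+n^{-1}$ for every $\lambda\lesssim m^{-2\alpha}+n^{-1}$ and every grid with gaps $O(1/m)$. Our bound (3.1) contains the further term $\omega/(n\lambda)$. This term cannot be removed.

**Theorem 7** (Undersmoothing)**.** *Let $\mathcal H=W_2^2[0,1]$, let $\nu$ be Lebesgue measure, and let $\sigma_j=1$. Let $X(t)\equiv Z/\|1\|_{\mathcal H}$ with $Z\sim N(0,1)$. There is $c>0$ with the following property. For all large even $m$ and all $0<\lambda\le cm^{-4}$, some grid of distinct points with gaps at most $2/m$ satisfies, for every $n$,*
$$\mathbb P\Big\{\|\hat C_\lambda-C_0\|_2^2\ge\frac{c}{m^4n\lambda}\Big\}\ge c.$$

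All hypotheses of the cited theorem hold here, with $\hat\mu=\mu_0=0$. Its conclusion fails whenever $\lambda=o\{\min(m^{-4},n^{-1})\}$. If $\lambda=o(m^{-4}n^{-1})$, the error is not even bounded in probability.

By Theorem 1 and Corollary 1(b), the stated rate does hold in our setting when
$$\min(m^{-2\alpha},n^{-1})\lesssim\lambda\lesssim m^{-2\alpha}+n^{-1}.$$
For $\alpha=2$, the lower endpoint is therefore sharp. The minimax rate found by Cai et al. [2026] is unaffected.

## 4. Conclusion and Discussion

Under the common design, the tensor product estimator extends to every bounded kernel with $\gamma_k\asymp k^{-2\alpha}$, provided that the grid can be chosen. On a prescribed grid, univariate approximation and stability do not suffice. A component of the curves that is seen at only one location is confounded with the error variance there. The leverage level controls this effect, and the choice $\lambda=1/n$ requires no knowledge of it.

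Theorem 3 is sharp in the worst case over kernels and grids. It does not give the risk of each individual problem, and Theorem 6 limits the prospects for a computable formula that does. The kernels in Theorems 4 and 6 are constructed for the purpose and vary with $m$. Whether a polynomial gap between linear and nonlinear estimators occurs for a fixed stationary kernel is a question we leave open.

## Supplementary Material

For matrices, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm tr}$ are the Frobenius and trace norms. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. Put $K_t=K(\cdot,t)$ and
$$S=m^{-1/2}S_0,\qquad A=S^*S,\qquad B=J^*J=\int K_t\otimes K_t\,d\nu(t).$$
Then $0\preceq A,B\preceq I$, and Assumption 1 reads $B\preceq\kappa(A+\rho I)$.

### S1. Proofs of Theorem 1 and Corollary 1

Let $F\in\mathcal H\otimes\mathcal H$. Since $B\otimes B\preceq\kappa A\otimes B+\kappa\rho I$,
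$$\|F\|_2^2\le\frac\kappa m\sum_j\|F(t_j,\cdot)\|_2^2+\kappa\rho\|F\|_\otimes^2 .$$
Apply Assumption 1 to each $F(t_j,\cdot)$, whose $\mathcal H$-norm is at most $\|F\|_\otimes$. This gives

$$\|F\|_2^2\le\kappa^2\Big\{\frac1{m^2}\sum_{j,k}F(t_j,t_k)^2+2\rho\|F\|_\otimes^2\Big\}. \tag{S.1}$$

Under Assumption 2, the terms with $k=j$ can be omitted.

Under Assumption 1 alone, split $SFS^*=[F(t_j,t_k)/m]$ into its diagonal part $D$ and its off-diagonal part $O$. Thus $\|O\|_{\rm F}=\|F\|_{\rm off}$. Let $P$ be the matrix in (2.2), and put $Q=I-P$. Then
$$\|Q^{1/2}DQ^{1/2}\|_{\rm F}^2=\operatorname{tr}D^2-2\operatorname{tr}(D^2P)+\operatorname{tr}(DPDP)\ge\tfrac13\|D\|_{\rm F}^2 .$$
Since $Q=\tau(SS^*+\tau I)^{-1}$, we have $\|Q^{1/2}S\|_{\rm op}^2\le\tau$. Substituting $D=SFS^*-O$ yields
$$\|D\|_{\rm F}/\sqrt3\le\tau\|F\|_\otimes+\|F\|_{\rm off}.$$
In both cases, therefore,

$$\|F\|_2^2\le7\kappa^2\big(\|F\|_{\rm off}^2+\omega\|F\|_\otimes^2\big). \tag{S.2}$$

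Now take $F=\hat C_\lambda-C_0$. The criterion in (2.1) is quadratic, so its value at $C_0$ exceeds its minimum by exactly $\|F\|_{\rm off}^2+\lambda\|F\|_\otimes^2$. The minimum is nonnegative, $\|C_0\|_\otimes\le1$, and $\operatorname{Var}\hat\Sigma_{jk}\le18/n$. Hence

$$\mathbb E\big(\|F\|_{\rm off}^2+\lambda\|F\|_\otimes^2\big)\le\lambda+18/n. \tag{S.3}$$

Together, (S.2) and (S.3) prove Theorem 1.

For Corollary 1(a), the $j$th entry in (2.2) equals
$$m^{-1}\langle K_{t_j},(A+\tau I)^{-1}K_{t_j}\rangle_{\mathcal H}=\sup\{f(t_j)^2/m:\ \|f\|_m^2+\tau\|f\|_{\mathcal H}^2\le1\}.$$
If $\tau\ge\rho$, every such $f$ has $\|f\|_2^2\le\kappa$. By (3.2), the supremum is at most $c_\theta^2\kappa\tau^{-\theta}/m$. Thus $\tau=\max\{\rho,(3c_\theta^2\kappa/m)^{1/\theta}\}$ is a leverage level, and (a) follows.

For (b), a grid with sufficiently small fill distance $h$ satisfies
$$\|f\|_2^2\lesssim h^d\sum_jf(t_j)^2+h^{2\alpha}\|f\|_{W_2^\alpha}^2$$
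[Arcangéli et al., 2007]. This is Assumption 1 with $\rho=m^{-2\alpha/d}$, the case of bounded $m$ being trivial. The Gagliardo–Nirenberg inequality gives (3.2) with $\theta=d/(2\alpha)$. Hence we may take $\tau\asymp\rho$. ∎

### S2. Proof of Proposition 1

Let $F$ be symmetric with $\|F\|_*\le1$. Its positive and negative parts $F_+$ and $F_-$, as operators on $\mathcal H$, are admissible covariance functions.

Suppose that $\|F\|_{\rm off}=0$. The two models
$$C_0=F_\pm,\qquad\sigma_j^2=1+F_\mp(t_j,t_j)$$
then give the same Gaussian law for the data. Hence $R_n\ge\|F\|_2^2/4$. If $F$ also vanishes at every $(t_j,t_j)$, we may take $\sigma_j=1$, and the same bound holds for $R_n^0$.

Next consider a linear smoother with linear part $\mathcal L$. For any symmetric $F$ with $\|F\|_*\le1$, its biases at $F_+$ and $F_-$ differ by $\mathcal LF-F$. Its maximum risk is therefore at least

$$\tfrac14\|F-\mathcal LF\|_2^2 . \tag{S.4}$$

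When $\|F\|_{\rm off}=0$ we have $\mathcal LF=0$, so $R_n^{\rm lin}\ge\delta/4$.

Choose $\phi$ with $\|\phi\|_{\mathcal H}=1$ and $\|\phi\|_2^2=\gamma_1$. Let $f$ vanish on the grid and have $\|f\|_{\mathcal H}\le1$. Then $F=(f\otimes\phi+\phi\otimes f)/2$ vanishes on all grid pairs, $\|F\|_*\le1$, and $\|F\|_2^2\ge\gamma_1\|f\|_2^2/2$. This proves the bounds involving $e$.

If $\gamma_{m+1}>0$, the span of the first $m+1$ eigenfunctions contains a nonzero function that vanishes on the grid. Thus $e^2\ge\gamma_{m+1}$.

Finally, compare $C_0=\phi\otimes\phi$ with $C_0=\{1-1/(4\sqrt n)\}\phi\otimes\phi$. Even for complete curves, the Kullback–Leibler divergence between the samples is at most $1/16$. Le Cam's two-point bound gives $R_n^0\gtrsim\gamma_1^2/n$. ∎

### S3. Proof of Theorem 2

Let $k=\lfloor m/2\rfloor$ and $N=k/8$. For a positive invertible operator $M$, put $\Psi(M)=\operatorname{tr}(BM^{-1})$. Start from $M=B+\rho I$, for which $\Psi(M)\le N$ by hypothesis.

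Given any $M$ with $\Psi(M)\le N$, set $M'=M-B/(4N)$. Since $B\preceq NM$, we have $M'\succeq3M/4$ and $\Psi(M')\le4N/3$. With $u=\operatorname{tr}(BM'^{-1}BM'^{-1})$,
$$\Psi(M')-\Psi(M)=\frac{\operatorname{tr}(BM'^{-1}BM^{-1})}{4N}\le\frac u{4N}.$$
By the Sherman–Morrison formula, adding $K_t\otimes K_t/N$ to $M'$ lowers $\Psi$ by
$$\frac{\langle K_t,M'^{-1}BM'^{-1}K_t\rangle_{\mathcal H}}{N+\langle K_t,M'^{-1}K_t\rangle_{\mathcal H}}.$$
The numerator integrates to $u$, and the denominator integrates to $N+\Psi(M')\le4N$. The ratio is therefore at least $u/(4N)$ on a set of positive measure. Choosing $t$ in that set restores $\Psi\le N$.

After $k=8N$ steps, the operator $\rho I-B+N^{-1}\sum_{j\le k}K_{t_j}\otimes K_{t_j}$ is positive. That is,
$$\|f\|_2^2\le\frac8k\sum_{j\le k}f(t_j)^2+\rho\|f\|_{\mathcal H}^2 .$$
Run the construction twice, and add one further point if $m$ is odd. Removing any point leaves one of the two subgrids intact. Since $k\ge m/3$, Assumption 2 holds with $\kappa=24$. If single points have zero mass, earlier points can be avoided at each step.

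If $\gamma_k\asymp k^{-2\alpha}$, then $\sum_k\gamma_k/(\gamma_k+\rho)\lesssim\rho^{-1/(2\alpha)}$, so we may take $\rho\asymp m^{-2\alpha}$. Theorem 1 and Proposition 1 give the matching bounds. ∎

### S4. Proof of Theorem 3

**The kernel.** For $i\ge1$, let $u_i$ be the tent function on $[2^{-i},2^{1-i}]$ with peak at $z_i=3\cdot2^{-i-1}$ and squared height $2^{i(1-1/\theta)}$. Then $\|u_i\|_2^2\asymp2^{-i/\theta}$.

Let $K_\alpha$ be the kernel of $W_2^\alpha[0,1]$. Take $K$ to be a constant multiple of
$$K_\alpha+\sum_{i\ge1}u_i\otimes u_i,$$
scaled so that $K(t,t)\le1$. The series converges uniformly if $\theta<1$. Its eigenvalues decay geometrically, so Weyl's inequalities give $\gamma_k\asymp k^{-2\alpha}$.

We have $\|u_i\|_{\mathcal H}\lesssim1$. Moreover, every $f\in\mathcal H$ has a representation
$$f=g+\sum_ia_iu_i,\qquad\|g\|_{W_2^\alpha}^2+\sum_ia_i^2\lesssim\|f\|_{\mathcal H}^2 .$$

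Put $r=\lceil\alpha\rceil\ge2$. Consider an interval $I$ of length $h$ and distinct points $s_1,\dots,s_r$ at fixed relative positions in $I$. The Bramble–Hilbert lemma [Dupont and Scott, 1980] and scaling give

$$\sup_Ig^2\lesssim\min\Big\{\sum_lg(s_l)^2,\ \frac1h\int_Ig^2\Big\}+h^{2\alpha-1}|g|_{\alpha,I}^2 . \tag{S.5}$$

The Sobolev seminorm $|\cdot|_{\alpha,I}$ vanishes on affine functions. Its squares over nonoverlapping intervals sum to $O(\|g\|_{W_2^\alpha}^2)$.

For $L\ge1$, let $I_0=[0,2^{1-L}]$, and divide the rest of $[0,1]$ into dyadic cells of length $2^{-L}$. On each cell, $f-g$ is affine. Thus (S.5) applies to $f$ there, with the seminorm of $g$.

**The embedding.** On $I_0$ we have $|f-g|^2\lesssim2^{L(1-1/\theta)}\|f\|_{\mathcal H}^2$. Apply the integral form of (S.5) to $g$ on $I_0$ and to $f$ on each cell. Since $2\alpha\ge1/\theta$,
$$\|f\|_\infty^2\lesssim2^L\|f\|_2^2+2^{L(1-1/\theta)}\|f\|_{\mathcal H}^2 .$$
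Taking $2^L\asymp(\|f\|_{\mathcal H}/\|f\|_2)^{2\theta}$ proves (3.2).

**The grid.** Let $L$ be the largest integer with $r2^L\le m/2$, and put $L'=\lceil2\alpha L\rceil$. The grid consists of:

- the points $k/(r2^L)$ for $1\le k\le r2^L$;
- the points $2^{-i}$ and $z_i$ for $L\le i\le L'$;
- enough copies of the point 1 to bring the total to $m$.

Its gaps are at most $4/m$. Put $\mathcal Q=\|f\|_m^2+m^{-2\alpha}\|f\|_{\mathcal H}^2$. Summing (S.5) over the cells bounds the integral of $f^2$ outside $I_0$ by $O(\mathcal Q)$.

On $I_0$, apply (S.5) to $g$ at the points $2^{-i}$ with $L\le i<L+r$, where $g=f$. This gives $2^{-L}\sup_{I_0}g^2\lesssim\mathcal Q$. Since $a_iu_i(z_i)=f(z_i)-g(z_i)$,
$$\sum_{i\ge L}\|a_iu_i\|_2^2\lesssim\sum_{i=L}^{L'}2^{-i}\Big\{f(z_i)^2+\sup_{I_0}g^2\Big\}+2^{-L'}\|f\|_{\mathcal H}^2\lesssim\mathcal Q .$$
This proves Assumption 1.

**The risks.** Take $i=L+\lceil\log_2r\rceil+1$. The function $u_i$ is nonzero at exactly one grid entry, namely $z_i$. Hence $\|u_i\otimes u_i\|_{\rm off}=0$, and
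$$\delta\gtrsim\|u_i\|_2^4\asymp m^{-2/\theta}.$$
Proposition 1 now gives all the lower bounds in (3.3). Corollary 1(a) gives the upper bounds for $R_n$ and $R_n^{\rm lin}$.

For equal variances, order the grid so that $t_{m-1}=t_m=1$. Then
$$\hat\sigma^2=\frac1{2n}\sum_i(Y_{im}-Y_{i,m-1})^2$$
has mean squared error $O(1/n)$. In (2.1), replace $\hat\Sigma$ by $\hat\Sigma-\hat\sigma^2I$, sum over all pairs $(j,k)$, and take $\lambda=1/n$. The argument for (S.3), combined with (S.1), bounds the risk by $O(m^{-2\alpha}+n^{-1})$. ∎

### S5. Proofs of Theorems 4 and 6

Both proofs rest on one construction, which turns a linear inverse problem into a missing-diagonal problem.

Let $x_1,\dots,x_N\in\mathbb R^q$, let $\Pi$ be an orthogonal projection of $\mathbb R^N$, and let $V$ be a $p\times N$ matrix. For $d\in\mathbb R^N$, put $\Xi(d)=\sum_jd_jx_jx_j^\top$. Define
$$v_0=\max\{|Vd|:\ \Pi d=0,\ \|\Xi(d)\|_{\rm tr}\le1\}.$$

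**Lemma 1.** *Let the integer $b\ge2$ bound $N$, $p$, $q$, $\max_j|x_j|$ and $\|V\|_{\rm op}$. Suppose that, for some $v\in[1/b,b]$ and all $d$,*

$$|d|_1\le b\|\Xi(d)\|_{\rm tr},\qquad|Vd|\le v\|\Xi(d)\|_{\rm tr}+b|\Pi d|. \tag{S.6}$$

*Then there is a problem on a finite domain with $m=8N+4p+2$ and $\gamma_1\ge1/2$ that satisfies Assumption 1 with $\kappa=2$ and $\rho=0$, and for which*
$$\beta v_0^2+n^{-1}\lesssim R_n\lesssim\beta v^2+n^{-1}\qquad\text{for all }n.$$
*Here $\beta=b^{-k}\le b^{-2}$ for an absolute integer $k$, and the implied constants are absolute. The construction does not use $v$. For rational inputs, it takes time polynomial in $b$ and the input length.*

*Proof.* **Construction.** Form a set $\mathcal A$ of $m_0=4N+2p+1$ points. Each point $a$ carries vectors $\xi_a\in\mathbb R^q$ and $y_a\in\mathbb R^{1+N+p}$, given in the table, where $\mathbf e_j$ denotes a coordinate vector.

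| Point $a$ | $\xi_a$ | $y_a$ |
|---|---|---|
| input $(j,\pm)$, $j\le N$ | $\pm x_j$ | $(1,\Pi\mathbf e_j,V\mathbf e_j)$ |
| output $l$, $l\le p$ | $0$ | $(1,0,-\mathbf e_l)$ |
| a copy $a'$ of each input or output $a$ | $0$ | $y_a$ with first entry set to $0$ |
| one further point $o$ | $0$ | $(1,0,0)$ |

Let $U_1$ and $U_2$ have columns $\xi_a$ and $y_a$. Set $\Lambda=b^{k_1}$ and $w=b^{-k_2}$, where the absolute integers $k_1$ and $k_2$ will be chosen large, in that order. Define
$$U=\begin{pmatrix}I\\ \Lambda^2U_1\\ \Lambda^3U_2\end{pmatrix},\qquad\beta=w^2\Lambda^{-8}.$$

The domain is $\mathcal A\cup\{\star\}$, with norm
$$\|f\|_{\mathcal H}^2=|Uf_{\mathcal A}|^2+f(\star)^2 .$$
Thus $K=(U^\top U)^{-1}\oplus1$, and $K(t,t)\le1$. The measure $\nu$ puts mass $w$ on each output and the remaining mass on $\star$. The grid contains each point of $\mathcal A$ once, together with $m_0$ copies of $\star$. If $w\le1/m$, then $\gamma_1\ge1/2$ and Assumption 1 holds as claimed.

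A symmetric $F$ supported on $\mathcal A\times\mathcal A$ has $\|F\|_*=\|UFU^\top\|_{\rm tr}$. Compressing to diagonal blocks gives

$$\|F\|_*\ge\max\big\{\Lambda^4\|U_1FU_1^\top\|_{\rm tr},\ \Lambda^6\|U_2FU_2^\top\|_{\rm tr}\big\}. \tag{S.7}$$

Conversely, suppose that $U_2FU_2^\top=0$ and $U_1FU_2^\top=0$. Summing over the remaining blocks gives

$$\|F\|_*\le\Lambda^4\|U_1FU_1^\top\|_{\rm tr}+\Lambda^3b^{k_0}\|F\|_{\rm F}, \tag{S.8}$$

where $k_0$ is absolute and does not depend on $k_1$ or $k_2$.

**Lower bound.** For $d\in\mathbb R^N$, let $D(d)$ be the diagonal matrix on $\mathcal A$ with the following entries:

- $d_j/2$ at each of $(j,+)$ and $(j,-)$;
- $(Vd)_l$ at output $l$;
- at each copy $a'$, minus the entry at $a$;
- at $o$, minus the sum of the input and output entries.

Direct substitution gives $U_1D(d)U_1^\top=\Xi(d)$ and $U_1D(d)U_2^\top=0$. It also gives

$$U_2D(d)U_2^\top=y_o\,\eta^\top+\eta\,y_o^\top,\qquad\eta=(0,\Pi d,0). \tag{S.9}$$

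If $\Pi d=0$, then (S.8) and the first part of (S.6) yield $\|D(d)\|_*\le2\Lambda^4\|\Xi(d)\|_{\rm tr}$ for large $k_1$. Also $\|D(d)\|_{\rm off}=0$ and $\|D(d)\|_2=w|Vd|$. Hence $\delta\ge\beta v_0^2/4$, and Proposition 1 gives the lower bound.

**Upper bound.** Every pair in the support of $\nu\otimes\nu$, except the pairs $(l,l)$ at outputs, equals $(t_j,t_k)$ for some $j\ne k$. Estimate $C_0$ at those pairs by $\hat\Sigma_{jk}$. They contribute at most $18/n$ to the risk.

For the remaining pairs, consider symmetric matrices on $\mathcal A$ with $\|\cdot\|_*\le1$. Among them, let $\tilde C$ minimize the off-diagonal Frobenius distance to $\hat\Sigma$. The restriction of $C_0$ to $\mathcal A\times\mathcal A$ is feasible. Split $\tilde C-C_0$ on this set into diagonal and off-diagonal parts $D+O$. Then
$$\mathbb E\|O\|_{\rm F}^2\le72m^2/n,\qquad\|D\|_*\le2+\sqrt m\,\|U\|_{\rm op}^2\|O\|_{\rm F}.$$

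Let $d_j$ be the sum of the entries of $D$ at $(j,+)$ and $(j,-)$, and let $z$ be its vector of output entries. Then $U_1DU_1^\top=\Xi(d)$. The first column of $U_2DU_2^\top$, without its first entry, is $(\Pi d,Vd-z)$. By (S.6) and (S.7),
$$|z|\le|Vd|+|Vd-z|\le\{v\Lambda^{-4}+(b+1)\Lambda^{-6}\}\|D\|_*\le2v\Lambda^{-4}\|D\|_* .$$
Using $\tilde C$ at the pairs $(l,l)$ therefore contributes
$$w^2\,\mathbb E|z|^2\lesssim\beta v^2\big(1+m^3\|U\|_{\rm op}^4/n\big).$$
Choose $k_2$ so that $w\le1/m$ and $\beta b^2m^3\|U\|_{\rm op}^4\le1$. This proves the upper bound. ∎

**Proof of Theorem 4.** Kashin's [1977] theorem states that, for even $N$, some subspace $E\subset\mathbb R^N$ of dimension $N/2$ satisfies
$$|d|\le c_KN^{-1/2}|d|_1,\qquad d\in E,$$
with $c_K$ absolute. Let $\Pi$ project onto $E^\perp$, and take $x_j=\mathbf e_j$ and $V=I$. Then $\|\Xi(d)\|_{\rm tr}=|d|_1$. Applying Kashin's inequality to $d-\Pi d$ gives
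$$|d|\le c_KN^{-1/2}|d|_1+(c_K+1)|\Pi d|\qquad\text{for all }d.$$
For large $N$, Lemma 1 applies with $b=N$ and $v=c_KN^{-1/2}$. Since $v_0\ge N^{-1/2}$ and $m=12N+2$, we obtain $R_n\asymp\beta/m+1/n$.

For the linear lower bound, let $g(d)\in\mathbb R^{\mathcal A}$ have entries $(\Pi d)_j$ at $(j,+)'$ and $(\Pi d)_l$ at $l'$, and zeros elsewhere. Then $U_1g(d)=0$ and $U_2g(d)=(0,\Pi d,0)$. Put
$$F(d)=D(d)-\mathbf e_o\,g(d)^\top-g(d)\,\mathbf e_o^\top .$$
By (S.9), the bound (S.8) applies to $F(d)$ for every $d$. Thus $\|F(\mathbf e_j)\|_*\le2\Lambda^4$ when $k_1$ is large.

The output diagonal of $F(d)$ is $d$, whereas its off-diagonal entries are linear functions of $\Pi d$. For any linear smoother, the output diagonal of $\mathcal LF(d)$ is therefore $L\Pi d$ for some matrix $L$.

The matrix $I-L\Pi$ is the identity on $E$, so $\|I-L\Pi\|_{\rm F}^2\ge N/2$. Hence $|\mathbf e_j-L\Pi\mathbf e_j|^2\ge1/2$ for some $j$. Applying (S.4) to $F(\mathbf e_j)/(2\Lambda^4)$ gives $R_n^{\rm lin}\ge\beta/32$. ∎

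**Proof of Theorem 6.** For a $p\times q$ matrix $\Phi$ with rows $\varphi_l^\top$, put
$$\|\Phi\|_{2\to4}^4=\max_{|x|=1}\sum_l(\varphi_l^\top x)^4 .$$
Barak et al. [2012] proved that, under ETH, no polynomial-time algorithm approximates this quantity within any fixed factor.

Given a nonzero rational $\Phi$, rescale it so that its largest absolute entry is 1. Let the $x_j$ be the vectors $\mathbf e_i$ and $\mathbf e_i+\mathbf e_{i'}$ with $i<i'$. Then $\Xi$ is a bijection onto the symmetric $q\times q$ matrices. The coefficient of $\mathbf e_i+\mathbf e_{i'}$ is the $(i,i')$ entry of $\Xi(d)$, from which $|d|_1\le2q^2\|\Xi(d)\|_{\rm tr}$ follows.

Take $\Pi=0$ and $(Vd)_l=\varphi_l^\top\Xi(d)\varphi_l$. The symmetric trace-norm unit ball is the convex hull of the matrices $\pm xx^\top$ with $|x|=1$. Lemma 1 therefore applies with $b$ polynomial in $p$ and $q$, and with $v=v_0=\|\Phi\|_{2\to4}^2\ge1$. It gives absolute constants $c,c'>0$ such that
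$$c\,(1+n\beta v^2)\le nR_n\le c'(1+n\beta v^2).$$

Set $c_1=2c'$, and suppose that a distinguishing algorithm exists for some $c_2>c_1$. It must answer "small" when $n\beta v^2\le1$, which includes $n=1$. It must answer "large" when $n\beta v^2\ge c_2/c$.

Run it for $n=1,2,4,\dots$ until it first answers "large". At that value, $1<n\beta v^2<2c_2/c$, so $v^2$ is determined within a fixed factor. All values of $n$ used are $O(1/\beta)$ and hence polynomially bounded. This contradicts the cited result. ∎

### S6. Proof of Theorem 5

**Upper bound.** Let $W$ attain $r_{n_0}$. Taking $W=0$ in (3.4) shows that $r_{n_0}\le1$, so $\|WS_0\|_{\rm op}\le2$.

The estimator $W(\hat\Sigma-I)W^*$ has expectation $WS_0C_0S_0^*W^*$, and its target is $JC_0J^*$. The norm of its bias is therefore at most $3\sqrt{r_{n_0}}$. Its variance is at most
$$\frac1n\,\mathbb E\|WY_{1\cdot}\|_2^4\le\frac3n\big(4+\|W\|_{\rm HS}^2\big)^2\le\frac3n(4+n_0r_{n_0})^2 .$$

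**Lower bound.** We reduce to univariate regression over an ellipsoid. The variational description of that problem is known [Pathak et al., 2024], and we include the short argument.

Let $\Omega$ range over the finite-rank positive semidefinite operators on $\mathcal H$ with trace at most 1. The objective in (3.4) is the supremum over $\Omega$ of
$$\operatorname{tr}\{(J-WS_0)\Omega(J-WS_0)^*\}+\|W\|_{\rm HS}^2/n .$$
This expression is affine in $\Omega$, and is convex and weakly lower semicontinuous in $W$. We may restrict $W$ to the weakly compact ball $\|W\|_{\rm HS}^2\le n$. The minimax theorem and minimization of the quadratic give

$$r_n=\sup_\Omega\operatorname{tr}\{J(\Omega^{-1}+nS_0^*S_0)^{-1}J^*\}, \tag{S.10}$$

where $\Omega$, $J$ and $S_0$ are restricted to the range of $\Omega$.

Write $\Omega=\sum_k\omega_kh_k\otimes h_k$ with orthonormal $h_k$. Let $f=\sum_k\sqrt{\omega_k}\,\vartheta_kh_k$, where the $\vartheta_k$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $\|f\|_{\mathcal H}\le1$, and this prior has Fisher information $\pi^2\Omega^{-1}$.

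With $\phi$ as in Section S2, take $X_i=Z_i(2\phi+f)/3$, where the $Z_i$ are independent standard normal variables. Even if the $Z_i$ are revealed, the Fisher information of the sample is $nS_0^*S_0/9$.

The multivariate van Trees inequality bounds the Bayes error matrix below by the inverse of the sum of these two informations [Gill and Levit, 1995]. Every estimator of $f$ therefore has Bayes $L_2$ risk at least $\pi^{-2}$ times the trace in (S.10).

Let $C_f$ be the covariance function corresponding to $f$. For any $u,u'\in L_2(\nu)$,
$$\|u\otimes u-u'\otimes u'\|_2^2\ge\tfrac12\|u+u'\|_2^2\|u-u'\|_2^2 .$$
Since $\|f\|_2\le\|\phi\|_2$ on the unit ball of $\mathcal H$, it follows that
$$\|C_f-C_{f'}\|_2^2\ge\frac{2\gamma_1}{81}\|f-f'\|_2^2 .$$
Projecting a covariance estimator onto the compact family $\{C_f\}$ at most doubles its error and yields an estimator of $f$. Taking the supremum over $\Omega$ proves $R_n^0\gtrsim\gamma_1r_n$. ∎

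### S7. Proof of Theorem 7

Put $h=2/m$ and $x_l=(l-\tfrac12)h$ for $1\le l\le m/2$. The grid consists of the pairs $x_l\pm\epsilon h$, where $\epsilon^2=a\lambda m^4$ and $a$ is a large constant. For small enough $c$, we have $\epsilon\le1/4$. Let $\mathcal L$ be the linear map from off-diagonal data to the minimizer in (2.1).

**The response to one pair.** Fix a smooth $\psi$ supported in $(-1/2,1/2)$, with $\psi(x)=x$ for $|x|\le1/4$. Define
$$f_l(t)=\epsilon^{-1}\psi\{(t-x_l)/h\},\qquad F_l=f_l\otimes1+1\otimes f_l .$$
The function $f_l$ equals $\pm1$ on the $l$th pair and vanishes at all other grid points. Also $\|F_l\|_\otimes^2\lesssim m^3/\epsilon^2$.

Put $\tilde F=\mathcal LF_l$. Comparing the criterion at $\tilde F$ and at $F_l$ gives

$$\|\tilde F-F_l\|_{\rm off}^2+\lambda\|\tilde F\|_\otimes^2\le\lambda\|F_l\|_\otimes^2\lesssim\frac1{am}. \tag{S.11}$$

Let $g(s)$ be the average of $\tilde F(s,t_k)$ over the $m-2$ points $t_k$ outside the $l$th pair. For large $a$, (S.11) and the Cauchy–Schwarz inequality imply
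$$g(x_l+\epsilon h)\ge\tfrac12,\qquad g(x_l-\epsilon h)\le-\tfrac12 .$$
Hence $\|g'\|_\infty\ge m/(4\epsilon)$.

Now put $\bar g(s)=\int_0^1\tilde F(s,t)\,dt$. Because $\mathcal H$ embeds in $C^1[0,1]$, averaging over those $m-2$ points differs from integration by a functional of norm $O(1/m)$ on $\mathcal H$. Therefore
$$\|g'-\bar g'\|_\infty\lesssim\|g-\bar g\|_{\mathcal H}\lesssim\|\tilde F\|_\otimes/m\lesssim\sqrt m/\epsilon .$$
For large $m$, it follows that $\|\bar g'\|_\infty\gtrsim m/\epsilon$. We also have $\|\bar g\|_{\mathcal H}\lesssim m^{3/2}/\epsilon$. The Gagliardo–Nirenberg inequality $\|\bar g'\|_\infty\lesssim\|\bar g\|_2^{1/4}\|\bar g\|_{\mathcal H}^{3/4}$ then gives

$$\|\mathcal LF_l\|_2^2\ge\|\bar g\|_2^2\gtrsim\frac1{m\epsilon^2}. \tag{S.12}$$

**The response to the noise.** Write $X_i\equiv sZ_i$ with $s=1/\|1\|_{\mathcal H}$. Put
$$\zeta=\frac sn\sum_iZ_i\varepsilon_{i\cdot},\qquad\chi=\frac1n\sum_iZ_i^2 .$$
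The signal-by-noise terms of $\hat\Sigma$ contribute $\Gamma=\mathcal L(\zeta\mathbf 1^\top+\mathbf 1\zeta^\top)$ to the estimator.

Given the $Z_i$, the vector $\zeta$ is $N(0,s^2\chi I/n)$. The vectors $S_0f_l/\sqrt2$ are orthonormal, so (S.12) yields
$$\mathbb E\big(\|\Gamma\|_2^2\mid Z_1,\dots,Z_n\big)\ge\frac{s^2\chi}{2n}\sum_l\|\mathcal LF_l\|_2^2\gtrsim\frac\chi{n\epsilon^2}.$$
Apply the Paley–Zygmund inequality to the squared norm of the conditionally Gaussian $\Gamma$, and then to $\chi$. With probability bounded away from zero, $\|\Gamma\|_2^2\gtrsim1/(n\epsilon^2)$.

Finally, write $\hat C_\lambda-C_0=\Gamma_0+\Gamma$. Changing the sign of every $Z_i$ preserves the joint law, fixes $\Gamma_0$ and reverses $\Gamma$. Since $\max_\pm\|\Gamma_0\pm\Gamma\|_2\ge\|\Gamma\|_2$,
$$\mathbb P(\|\hat C_\lambda-C_0\|_2\ge x)\ge\tfrac12\mathbb P(\|\Gamma\|_2\ge x)\qquad\text{for all }x>0.$$
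Substituting $\epsilon^2=a\lambda m^4$ completes the proof. ∎
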